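\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xt}[1]{\mathbf{x}^{(#1)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\imb}{\operatorname{imb}}
\newcommand{\KL}{\operatorname{KL}}

\title{Osborne's Round-Robin Iteration Strictly $\eps$-Balances Matrices in $\mathrm{poly}(\log w,1/\eps)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Osborne's iteration (1960) prepares an $n\times n$ matrix for eigenvalue
computation. Each round visits the indices in a fixed order and rescales
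each row and its matching column to equal norm. The goal is strict
$\eps$-balance: the two norms agree within a factor of $1+\eps$ at
\emph{every} index. The published polynomial bounds for this goal modify
the iteration and involve large powers of $n$.

We prove that the unmodified iteration reaches this goal in
$O(\eps^{-2}\log^{8/3}(2w/\eps))$ rounds in the $L_p$ norm for every fixed
$p<\infty$, and in $O(1+\eps^{-4}\log^4 w)$ rounds in the $L_\infty$ norm.
Here $w$ is the entrywise norm of the matrix divided by its smallest
non-zero entry in absolute value. The diagonal is ignored, and we assume
only that no row or column is zero. For constant $\eps$ and
$w\le n^{O(1)}$, the running time is nearly linear in the number of
non-zero entries.

When $w$ is at least a fixed power of $2/\eps$, we show that
$\Omega(\eps^{-2}\log^2 w)$ rounds can be necessary, and that this is tight
for matrices with a symmetric zero pattern. We also show that in
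$L_\infty$ the upper bound fails if the order may change between rounds.
\end{abstract}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

\paragraph{Problem statement and motivation.}
A diagonal similarity $DAD^{-1}$ has the same eigenvalues as $A$, but may
have a much smaller norm. Eigenvalue routines therefore begin by
\emph{balancing} their input: they look for $D$ that gives each row about
the same norm as the column with the same index. If the two norms agree
within a factor of $1+\eps$ at every index, the matrix is \emph{strictly
$\eps$-balanced}.

The standard routines derive from a method of
Osborne~\cite{Osborne,parlett}. A \emph{step} changes one entry of $D$ so
that one index becomes exactly balanced, which may disturb the others. A
\emph{round} performs a step at $1,2,\dots,n$, in this order, and takes
$O(m)$ operations on a matrix with $m$ non-zero entries. Balancing is
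useful as preprocessing because few rounds tend to suffice. Ostrovsky,
Rabani and Yousefi~\cite{ORYstrict} singled out the number of rounds needed
for strict balance as the main theoretical question about the method. They
proved a bound of $O(\eps^{-2}n^9\log(wn/\eps)\log w/\log n)$ steps in
$L_1$, for a variant that chooses indices greedily and freezes and
reactivates them by scale. Here $w$ is the ratio of the entrywise norm of
$A$ to its smallest non-zero entry. We study the iteration as Osborne
stated it.

\paragraph{Our results.}
Let $p\in[1,\infty]$, let $0<\eps\le 1$, and put $\ell=\ln(2w/\eps)$.
Assume that every row and column has a non-zero off-diagonal entry, since
otherwise the iteration is undefined. We prove that the round-robin
iteration in the $L_p$ norm is strictly $\eps$-balanced after
$$
O\left(\frac{\ell^2}{\eps^2}\cdot
\min\left\{(p\ell)^{2/3},\ \frac{\ell^2}{\eps^2}\right\}\right)
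$$
rounds, and after every later round (Theorem~\ref{thm:strict} and
Corollary~\ref{cor:rounds}). The dimension enters only through $w$. In
$L_1$ and $L_2$ this is $O(\eps^{-2}n\,\ell^{8/3})$ steps and
$O(\eps^{-2}m\,\ell^{8/3})$ operations. In $L_\infty$, where $w$ is the
ratio of the largest to the smallest non-zero entry,
$O(1+\eps^{-4}\log^4w)$ rounds suffice whatever the size of the matrix. It
is enough to keep the logarithms of the entries of $D$ to
$O(\log(n\ell/\eps))$ bits.

When $w$ is at least a fixed power of $2/\eps$, we prove a lower bound of
$\Omega(\ell^2/\eps^2)$ rounds in every $L_p$ norm
(Theorem~\ref{thm:lower}). In this range, for fixed finite $p$, the worst
case is thus determined up to a factor of $\ell^{2/3}$. For matrices with a
symmetric zero pattern our upper bound improves to $O(\ell^2/\eps^2)$,
which is tight for all $p$. Finally, suppose that the order of the indices
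may change from round to round. Then in $L_\infty$ the iteration can need
$\Omega(\sqrt n)$ rounds, even for $\eps=1$ and $w\le n^{O(1)}$
(Theorem~\ref{thm:order}).

For general zero patterns we do not close the gap of $\ell^{2/3}$, nor the
larger gap for $p=\infty$. Our analysis does not cover random orders, or
the rounding of $D$ to powers of two used in library code.

\paragraph{Previous work.}
Convergence in the limit was proved by Osborne~\cite{Osborne} in $L_2$ and
by Grad~\cite{grad} in $L_1$. The first rate is due to Schulman and
Sinclair~\cite{schulman}. Their two-phase variant achieves strict balance
in $L_\infty$ in $O(n^3\log(\varrho n/\eps))$ steps, where $\varrho$ is the
initial imbalance. That bound is better than ours when $\eps$ is very small
or $w$ is very large. For finite $p$, the published bound on strict balance
is the one from~\cite{ORYstrict} quoted above.

More is known about \emph{weak} balance, which compares the aggregate
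difference between row and column sums with the sum of all entries.
Ostrovsky, Rabani and Yousefi~\cite{ORYweak} gave polynomial bounds for
several orders, and a lower bound of $\Omega(1/\sqrt\eps)$. Altschuler and
Parrilo~\cite{AP} obtained nearly linear time for the random order. Cai,
Altschuler and Diakonikolas~\cite{CAD} showed that $O(\eps^{-2}\log w)$
rounds of the original iteration give weak balance in $L_1$, even if the
order changes between rounds. Weak balance says nothing about an index that
carries little weight, and the share of an index can become exponentially
small in $n$. These results therefore give only exponential bounds for
strict balance.

Weak balance can also be obtained by the ellipsoid method~\cite{khachiyan}
and by second-order methods~\cite{CMTV,ALOW}. For the related Sinkhorn
iteration, see the recent work of He~\cite{He}.

\paragraph{Our contribution.}
Earlier analyses for finite $p$ measure progress by the sum of the entries,
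which barely registers the light indices. We instead pick the largest step
of a late round and trace it back through the execution. This defines a
random walk on the steps. It tosses a fair coin, follows an entering or a
leaving arc accordingly, and moves to the latest earlier step at the other
end of that arc.

Three quantities along the walk are linked. The step size is a
submartingale, so it stays large on average. The logarithm of the weight of
the current index fluctuates by the step size. The logarithm of its scaling
factor, in turn, fluctuates by the log-weight. We show that the log-scalings
grow only like $\sqrt k\log w$ in $k$ rounds. Hence the walk cannot stay
among very light indices. Once it reaches indices of moderate weight, the
log-weight has little room to fluctuate, and this forces the step size to
be small. An entropy identity shows that the walk is nearly reversible,
which gives the exponent $2$ of $1/\eps$ for finite $p$.

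Several of these ideas have precedents elsewhere. The walk is a smoothed
form of tug-of-war~\cite{PSSW}. Following its law backwards in time is in
the spirit of Evans's adjoint method~\cite{evans}, and bounding one
derivative by the fluctuations of another goes back to Bernstein's gradient
estimates. Cancelling forward moves against backward moves is the mechanism
of Lyons and Zheng~\cite{LZ}. The monotone, non-expansive structure of
balancing maps was used by Fercoq~\cite{fercoq}. Our proofs do not rely on
results from these papers.

\section{Preliminaries}\label{sec:preliminaries}

We delete the diagonal of $A=(a_{ij})_{n\times n}$ and replace the other
entries by their absolute values. Throughout, the resulting matrix has no
zero row or column. Let $G_A$ be the directed graph with an arc $e=(i,j)$
for each entry $a_e=a_{ij}>0$. It has $m\ge n\ge 2$ arcs, and need not be
strongly connected. Let $g$ be the least integer such that every node lies
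on a directed cycle of length at most $g$, or $\infty$ if there is none. A
symmetric zero pattern has $g=2$. For the norm $L_p$ in use, put
$w=\|(a_e)_e\|_p/\min_e a_e$.

For $\x\in\mathbb{R}^n$, let $A(\x)$ be the matrix with entries
$a_{ij}\exp(x_i-x_j)$. We call these entries the \emph{weights} of the
arcs.

\begin{definition}
Let $r_i$ and $c_i$ be the $L_p$ norms of row $i$ and column $i$ of
$A(\x)$. The \emph{imbalance} of $\x$ is
$\imb(\x)=\max_i|\ln(r_i/c_i)|$. The matrix $A(\x)$ is \emph{strictly
$\eps$-balanced} if $\imb(\x)\le\ln(1+\eps)$.
\end{definition}

A step at $i$ makes $r_i=c_i$ by setting
\begin{equation}\label{eq:step}
x_i\leftarrow\tfrac12\ln\big\|(a_{ji}\exp(x_j))_j\big\|_p
-\tfrac12\ln\big\|(a_{ij}\exp(-x_j))_j\big\|_p .
\end{equation}
Let $S:\mathbb{R}^n\to\mathbb{R}^n$ be the map that performs one round. Put
$$
\xt{k}=S^k(\mathbf 0),\qquad V_k=\|\xt{k}-\xt{k-1}\|_\infty .
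$$
Transposing $A$ replaces $S$ by $\x\mapsto-S(-\x)$. It negates every
$\xt{k}$ and preserves $w$, $g$ and $V_k$.

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item[(a)] Every step is non-expansive in the norm $\|\cdot\|_\infty$.
\item[(b)] $V_{k+1}\le V_k$ and $\imb(\xt{k})\le 2V_k$ for all $k\ge1$.
\item[(c)] If every step is performed with additive error at most $\eta$,
then after $k$ rounds the vector is within $nk\eta$ of $\xt{k}$, and its
imbalance is within $4nk\eta$ of $\imb(\xt{k})$.
\item[(d)] For $p=1$, no step increases the total weight of the arcs.
\end{enumerate}
\end{lemma}

\begin{proof}
If every coordinate changes by at most $\delta$, then so does each
logarithm in~\eqref{eq:step}. This gives (a), and hence $V_{k+1}\le V_k$.
Index $i$ is exactly balanced after its step in round $k$. In the rest of
the round, $x_i$ is fixed and the other coordinates move by at most $V_k$.
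So $\ln r_i$ and $\ln c_i$ each move by at most $V_k$, which completes (b).
By (a), the errors in (c) at most add up, and $\imb$ is $4$-Lipschitz. For
(d), a step replaces $r_i+c_i$ by $2\sqrt{r_ic_i}$.
\end{proof}

We write $\KL(F\|H)=\sum F\ln(F/H)$. This is non-negative whenever $F$ and
$H$ have the same total mass. For probability distributions, Pinsker's
inequality~\cite{CT} states that $\|F-H\|_1^2\le 2\KL(F\|H)$. We need two
more elementary estimates.

\begin{lemma}\label{lm:entropy}
Let $F,F'$ be probability distributions on a set of size $T\ge2$, and let
$0<\tau\le1$. Then $\sum F\ln^2F=O(\ln^2T)$, and
$$
\sum|F\ln F-F'\ln F'|\le(1+\ln(1/\tau))\,\|F-F'\|_1+T\tau .
$$
\end{lemma}

\begin{proof}
The points with $\ln(1/F)>\ln T+y$ have total mass at most $\exp(-y)$,
which gives the first claim. On $(0,1]$, the derivative of $y\ln y$ is at
most $1+\ln(1/\tau)+\max\{0,\ln(\tau/y)\}$ in absolute value. The last term
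has integral $\tau$, which gives the second claim.
\end{proof}

All constants hidden in $O(\cdot)$ below are absolute, and
$y^+=\max\{y,0\}$.

\section{Strict Balancing}\label{sec:strict}

\begin{algorithm}[t]
\caption{RoundRobin($A$, $p$, $k$)}\label{alg:osborne}
\begin{algorithmic}[1]
\State $\x\leftarrow\mathbf 0$
\For{each of $k$ rounds}
  \For{$i=1,2,\dots,n$}
    \State update $x_i$ by~\eqref{eq:step}
  \EndFor
\EndFor
\State \textbf{return} $A(\x)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:osborne} is Osborne's iteration. We prove the following
rate of convergence.

\begin{theorem}\label{thm:strict}
Let $p\in[1,\infty]$, and let $A$ have no zero row or column. For every
$k\ge1$,
$$
\imb(\xt{k})=O\left(\frac{\lambda}{\sqrt k}\cdot
\min\left\{(p\lambda)^{1/3},\ k^{1/4},\ g\right\}\right),
\qquad\text{where }\lambda=\ln w+\frac{\ln k}{p}.
$$
For $p=\infty$, we take $\lambda=\ln w$ and omit the first term of the
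minimum.
\end{theorem}

Until the proof of Theorem~\ref{thm:strict} at the end of this section, we
take $p=1$. Multiplying $A$ by a scalar does not affect the iteration, so
we assume $\sum_ea_e=1$. With $\Lambda=\ln w$, we then have
$$
-\Lambda\le\ln a_e\le0,\qquad \ln 2\le\ln n\le\ln m\le\Lambda .
$$
We first bound how far the iteration can travel.

\begin{lemma}\label{lm:displacement}
For every $k\ge1$, $\|\xt{k}\|_\infty=O(\Lambda\sqrt k)$. In particular,
$V_1=O(\Lambda)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:basic}(a), the map $\x\mapsto S((1-1/k)\x)$ is a
contraction. Let $\x$ be its fixed point, and let $\z=(1-1/k)\x$. Then
$S(\z)-\z=\x/k$, so
$$
\|\xt{k}\|_\infty\le\|S^k(\mathbf 0)-S^k(\z)\|_\infty
+\|S^k(\z)-\z\|_\infty+\|\z\|_\infty\le3\|\x\|_\infty .
$$
By transposing if necessary, we may assume that $\|\x\|_\infty=x_o=R>0$
for some node $o$. We must show that $R=O(\Lambda\sqrt k)$.

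Consider the round that takes $\z$ to $\x$. Let $b^i_e$ be the weight of
arc $e$ just after the step at $i$, and let $\omega_i$ be the common row and
column sum of $i$ at that moment. During this round coordinate $j$ is at
most $x_j^+\le R$. Any arc leaving $o$ therefore shows that
$\omega_o\ge\exp(-\Lambda)$. Also, for an arc $e=(j,i)$,
\begin{equation}\label{eq:discount}
b^i_e\le\exp(x_j^+-x_i),\qquad
b^j_e=b^i_e\exp\big(x_{\max\{i,j\}}/k\big).
\end{equation}
The equality holds because the later of the two steps raises its coordinate
by $x_{\max\{i,j\}}/k$.

Let $U=\{i:x_i\ge R/2\}$ and $\eta=R/(2k)$. Start a random walk at $o$.
From $i\in U$, it picks an entering arc $e=(j,i)$ with probability
$b^i_e/\omega_i$ and moves to $j$. It stops when it leaves $U$. Let
$\mu_s(i)$ be the probability that it is at $i\in U$ after $s$ moves. We
claim that
$$
\mu_s(i)\le\exp(\Lambda-s\eta)\,\omega_i .
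$$
This holds for $s=0$. If it holds for $s$, then for $j\in U$,
by~\eqref{eq:discount},
$$
\mu_{s+1}(j)\le\exp(\Lambda-s\eta)\sum_{e=(j,i):\,i\in U}b^i_e
\le\exp(\Lambda-(s+1)\eta)\,\omega_j .
$$
The claim follows, and it implies that the expected number of moves is
finite.

Let $\mu_s(e)$ be the probability that the move following the first $s$
moves uses $e=(j,i)$, and let $q_s=\sum_e\mu_s(e)\le1$. By the claim,
$\mu_s(e)\le\exp(\Lambda-s\eta)b^i_e$. By~\eqref{eq:discount}, this move
lowers the value $x^+$ of the current node by
$$
x_i-x_j^+\le\ln(1/b^i_e)\le\Lambda-s\eta+\ln(1/\mu_s(e)).
$$
Concavity gives $\sum_e\mu_s(e)\ln(1/\mu_s(e))\le q_s\ln(m/q_s)$. So the
expected decrease in this move is at most
$$
q_s\ln\frac{\exp(2\Lambda-s\eta)}{q_s}\le\ln\big(1+\exp(2\Lambda-s\eta)\big),
$$
where we used $q\ln(1+y/q)\le\ln(1+y)$ for $0<q\le1$. The total decrease
until the walk stops is at least $R/2$. Since
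$\ln(1+\exp y)\le y^++\exp(-|y|)$, comparing the sum over $s$ with an
integral gives
$$
\frac R2\le2\Lambda+1+\frac{2\Lambda^2+2}{\eta}
=O\left(\Lambda+\frac{k\Lambda^2}{R}\right).
$$
Hence $R=O(\Lambda\sqrt k)$.
\end{proof}

We now return to the actual execution. Let $\alpha$ be the step at node $i$
in round $k$. We write $X_\alpha=x^{(k)}_i$ for the value it sets, and
$v_\alpha=x^{(k)}_i-x^{(k-1)}_i$ for its signed size. Let $b_\alpha(e)$ be
the weight of arc $e$ just after $\alpha$. Let $W_\alpha$ be the logarithm
of the common row and column sum of $i$ at that moment. By
Lemma~\ref{lm:basic}(d), $W_\alpha\le0$.

A \emph{flag} is a pair $(\alpha,e)$ in which $e$ is an arc at the node $i$
of $\alpha$. Its \emph{sign} $\xi(\alpha,e)$ is $+1$ if $e$ enters $i$, and
$-1$ if $e$ leaves $i$. Suppose that $k\ge2$. Let $\alpha^-$ be the
previous step at $i$, and let $\beta=\beta(\alpha,e)$ be the last step
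before $\alpha$ at the other end of $e$. Because the order is fixed, the
steps at the two ends of an arc alternate. Thus $\beta$ is the only step
that affects $e$ between $\alpha^-$ and $\alpha$, and it lies in round $k$
or $k-1$. The map $(\alpha,e)\mapsto(\beta,e)$ is injective and reverses
the sign. With $\xi=\xi(\alpha,e)$, we have
\begin{align}
b_\alpha(e)&=a_e\exp\big(\xi(X_\beta-X_\alpha)\big),\label{eq:X}\\
b_\beta(e)&=b_\alpha(e)\exp(\xi v_\alpha),\label{eq:back}\\
b_\alpha(e)&=b_{\alpha^-}(e)\exp\big(\xi(v_\beta-v_\alpha)\big).\label{eq:round}
\end{align}
Define two probability distributions on the arcs at $i$, the first for all
$k\ge1$ and the second for $k\ge2$:
$$
Q_\alpha(e)=\tfrac12\,b_\alpha(e)\exp(-W_\alpha),\qquad
P_\alpha(e)=\begin{cases}
Q_\alpha(e)&\text{if $e$ enters $i$,}\\
Q_{\alpha^-}(e)&\text{if $e$ leaves $i$.}
\end{cases}
$$
Each gives mass $1/2$ to each sign. Put
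$\rho(\alpha)=\KL(P_\alpha\|Q_\alpha)$.

\begin{lemma}\label{lm:velocity}
If $e$ is drawn from $P_\alpha$, then
$\E\,v_{\beta(\alpha,e)}\ge v_\alpha+\rho(\alpha)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:round},
$$
v_\beta-v_\alpha=\xi\ln\frac{Q_\alpha(e)}{Q_{\alpha^-}(e)}
+\xi\,(W_\alpha-W_{\alpha^-}).
$$
The last term has mean zero. Hence
$$
\E\,v_\beta-v_\alpha
=\sum_{e\text{ entering}}Q_\alpha(e)\ln\frac{Q_\alpha(e)}{Q_{\alpha^-}(e)}
+\sum_{e\text{ leaving}}Q_{\alpha^-}(e)\ln\frac{Q_{\alpha^-}(e)}{Q_\alpha(e)} .
$$
The first sum is non-negative, as it compares two measures of mass $1/2$.
The second equals $\rho(\alpha)$.
\end{proof}

Fix an integer $N\ge1$. Our aim is to compare $V_{3N}$ with $V_N$. Through
Lemma~\ref{lm:recursion}, put $\lambda=\Lambda+\ln(3N)\ge1$. The first $3N$
rounds contain $3nN\le\exp\lambda$ steps and $T=6mN$ flags, so
$\ln T=O(\lambda)$. By Lemma~\ref{lm:displacement}, all of these steps
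satisfy $|X_\alpha|\le R$, where now $R=C_0\lambda\sqrt N$ for an absolute
constant $C_0\ge1$.

By transposing if necessary, we may assume that some step $\alpha_0$ in
round $3N$ has $v_{\alpha_0}=V_{3N}$. For $s=0,1,\dots,2N-1$, draw $e_s$
from $P_{\alpha_s}$ and set $\alpha_{s+1}=\beta(\alpha_s,e_s)$. The step
$\alpha_s$ lies in round $3N-s$ or later, so the walk is well defined. We
abbreviate $X_{\alpha_s}$, $v_{\alpha_s}$, $W_{\alpha_s}$ and
$\xi(\alpha_s,e_s)$ by $X_s$, $v_s$, $W_s$ and $\xi_s$, and we put
$$
\sigma_s=\ln\frac{P_{\alpha_s}(e_s)}{Q_{\alpha_s}(e_s)},\qquad
\rho_s=\E\,\rho(\alpha_s).
$$
Given the walk up to $\alpha_s$, the sign $\xi_s$ is uniform and $\sigma_s$
has mean $\rho(\alpha_s)$. Moreover, $\sigma_s=0$ whenever $\xi_s=+1$.
Lemmas~\ref{lm:basic}(b), \ref{lm:displacement} and~\ref{lm:velocity} give
\begin{equation}\label{eq:budget}
|v_s|\le V_N,\qquad\E\,v_s\ge V_{3N},\qquad
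\sum_{s<2N}\rho_s\le\E\,v_{2N}-v_0\le V_N=O(\lambda).
\end{equation}

Let $F_s$ be the law of the flag $(\alpha_s,e_s)$ through which the walk
departs from $\alpha_s$. Let $F'_s$ be the law of the flag
$(\alpha_s,e_{s-1})$ through which it arrives. The next lemma says that
these laws are close, except while the walk is moving to heavier nodes.

\begin{lemma}\label{lm:reversible}
There are numbers $L_0\ge L_1\ge\dots\ge L_N$ such that
$\E|W_s|\le L_s\le\E|W_s|+O(\lambda)$, and for $1\le s\le N$,
$$
\|F_s-F'_s\|_1^2\le4(L_{s-1}-L_s).
$$
\end{lemma}

\begin{proof}
Let $\pi_s$ be the law of $\alpha_s$. Define a distribution on flags and a
random variable by
$$
H_s(\alpha,e)=\pi_s(\alpha)Q_\alpha(e),\qquad d_s=\ln\pi_s(\alpha_s)-W_s .
$$
The entropy of $\pi_s$ is at most $\lambda$, so
$\E|W_s|-\lambda\le\E\,d_s\le\E|W_s|$. By the definition of $Q$
and~\eqref{eq:back},
\begin{align}
\ln\big(2F_s(\alpha_s,e_s)\big)&=d_s+\ln b_{\alpha_s}(e_s)+\sigma_s,\label{eq:F}\\
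\ln\big(2H_{s+1}(\alpha_{s+1},e_s)\big)&=d_{s+1}+\ln b_{\alpha_s}(e_s)+\xi_sv_s.\nonumber
\end{align}
The map on flags is injective, so
$F'_{s+1}(\alpha_{s+1},e_s)=F_s(\alpha_s,e_s)$. Subtract the two equations
and take expectations. Since $\E\,\xi_sv_s=0$, we get
$$
\KL(F'_{s+1}\|H_{s+1})=\E\,d_s-\E\,d_{s+1}+\rho_s .
$$
Also, $\KL(F_s\|H_s)=\rho_s$. Set
$$
L_s=\lambda+\E\,d_s+\rho_s+2\sum_{s<t<2N}\rho_t .
$$
The stated bounds on $L_s$ follow from~\eqref{eq:budget}. Finally,
$$
L_{s-1}-L_s=\KL(F'_s\|H_s)+\KL(F_s\|H_s)\ge\tfrac14\|F_s-F'_s\|_1^2,
$$
by Pinsker's inequality and the triangle inequality.
\end{proof}

At a very light node, a move changes $X$ by a large amount with a random
sign. To stay within $[-R,R]$ the walk then needs a restoring drift. We
show next that such a drift requires $F_s$ and $F'_s$ to differ.

\begin{lemma}\label{lm:light}
If $0\le t<t+J\le N$, then
$$
L_{t+J}^2=O(\lambda^2)\cdot
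\left(\frac NJ+\sqrt N\min\left\{1,\sqrt{L_t/J}\right\}\right).
$$
\end{lemma}

\begin{proof}
Put
$$
Y_s=\ln b_{\alpha_s}(e_s)-\ln a_{e_s},\qquad
Z_s=\ln F_s(\alpha_s,e_s)-\ln a_{e_s},\qquad
\gamma_s=\E[X_s\xi_sZ_s].
$$
By Lemma~\ref{lm:entropy}, $\E Z_s^2=O(\lambda^2)$, and so
$|\gamma_s|=O(R\lambda)$. Equations~\eqref{eq:X} and~\eqref{eq:F} give
$$
X_{s+1}=X_s+\xi_sY_s,\qquad Y_s=Z_s-\sigma_s-d_s+\ln2 .
$$
In particular $|\E Y_s+L_s|=O(\lambda)$, and therefore
\begin{equation}\label{eq:LY}
L_s^2\le2\,\E Y_s^2+O(\lambda^2).
\end{equation}
Both $X_s$ and $d_s$ are functions of $\alpha_s$, and
$\E[\xi_s\sigma_s\mid\alpha_s]=-\rho(\alpha_s)$. Hence
$\E[X_s\xi_sY_s]\ge\gamma_s-R\rho_s$, and
\begin{equation}\label{eq:square}
\E X_{s+1}^2-\E X_s^2\ge\E Y_s^2+2\gamma_s-2R\rho_s .
\end{equation}

To control the drift $\gamma_s$, define for a distribution $F$ on flags
$$
\Gamma(F)=\sum_{(\alpha,e)}X_\alpha\,\xi(\alpha,e)\,F(\alpha,e)
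\big(\ln F(\alpha,e)-\ln a_e\big).
$$
Then $\Gamma(F_{s+1})=\gamma_{s+1}$. The flag $(\alpha_{s+1},e_s)$ has sign
$-\xi_s$, so
$$
\Gamma(F'_{s+1})=-\E[X_{s+1}\xi_sZ_s]=-\gamma_s-\E[Y_sZ_s].
$$
Write $\delta_s=\|F_s-F'_s\|_1$. Lemma~\ref{lm:entropy} with $\tau=1/(TN)$
yields
\begin{equation}\label{eq:cancel}
\big|\gamma_s+\gamma_{s+1}+\E[Y_sZ_s]\big|
=\big|\Gamma(F_{s+1})-\Gamma(F'_{s+1})\big|
=O\big(R\lambda\delta_{s+1}+R/N\big).
\end{equation}

In the rest of the proof, sums range over $t\le s<t+J$. Note that
$\sum2\gamma_s=\sum(\gamma_s+\gamma_{s+1})+\gamma_t-\gamma_{t+J}$. Summing
\eqref{eq:square}, and using \eqref{eq:cancel} and \eqref{eq:budget}, we
obtain
$$
\sum\E[Y_s^2-Y_sZ_s]\le R^2+O(R\lambda)+O(R\lambda)\sum\delta_{s+1}.
$$
We have $Y^2-YZ\ge(Y^2-Z^2)/2$, and both $J\lambda^2$ and $R\lambda$ are at
most $R^2$. Together with~\eqref{eq:LY} and the monotonicity of $L_s$, this
gives
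$$
J\,L_{t+J}^2=O\left(R^2+R\lambda\sum\delta_{s+1}\right).
$$
Each $\delta_s$ is at most $2$, and $\sum\delta_{s+1}^2\le4L_t$ by
Lemma~\ref{lm:reversible}. By Cauchy--Schwarz,
$\sum\delta_{s+1}\le2J\min\{1,\sqrt{L_t/J}\}$. Substituting
$R=C_0\lambda\sqrt N$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:depth}
$\E|W_N|=O\big(\lambda\cdot\min\{\lambda^{1/3},N^{1/4},g\}\big)$.
\end{corollary}

\begin{proof}
Recall that $\E|W_N|\le L_N$. Lemma~\ref{lm:light} with $t=0$ and $J=N$
gives $L_N=O(\lambda N^{1/4})$.

Next, let $\mu=\max_{1\le s\le N}L_s\sqrt{s/N}$, and let $s$ attain the
maximum. If $s=1$, then Lemma~\ref{lm:light} with $t=0$ and $J=1$ gives
$\mu=O(\lambda)$. Otherwise take $t=\lfloor s/2\rfloor\ge s/3$ and
$J=s-t\ge s/2$. Then $L_t\le\mu\sqrt{3N/s}$, so
$$
\mu^2=\frac sN\,L_s^2
=O(\lambda^2)\left(1+(s/N)^{1/4}\sqrt\mu\right)
=O(\lambda^2)\,(1+\sqrt\mu).
$$
In both cases $L_N\le\mu=O(\lambda^{4/3})$.

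Finally, the product of the weights around a directed cycle never changes,
and every weight is at most $1$. Each arc of a cycle of length at most $g$
therefore always has weight at least $\exp(-g\Lambda)$. So
$|W_\alpha|\le g\Lambda$ for every step $\alpha$.
\end{proof}

The first half of the walk has brought it to nodes of moderate weight. We
use the second half to bound the step size.

\begin{lemma}\label{lm:recursion}
$V_{3N}\le\frac14V_N+O\big((\lambda+\E|W_N|)/\sqrt N\big)$.
\end{lemma}

\begin{proof}
Define $M_N=W_N$, and $M_{s+1}=M_s+\xi_sv_s-\sigma_s$ for $N\le s<2N$. We
claim that for every step $\beta$ and every $N\le s\le2N$,
\begin{equation}\label{eq:dominate}
\E\big[\exp(M_s)\,\mathbf 1_{\alpha_s=\beta}\big]\le\exp(W_\beta).
\end{equation}
This is clear for $s=N$. Assume it for $s$. An arrival at $\beta$ along a
given arc $e$ can come from only one step $\alpha$. The factor
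$\exp(-\sigma_s)$ turns $P_\alpha(e)$ into $Q_\alpha(e)$. So
by~\eqref{eq:back}, this arrival contributes at most
$$
\exp(W_\alpha)\,Q_\alpha(e)\exp\big(\xi(\alpha,e)v_\alpha\big)
=\tfrac12\,b_\beta(e)
$$
to the left side of~\eqref{eq:dominate} for $s+1$. The sum of these bounds
over the arcs at the node of $\beta$ is $\exp(W_\beta)$, which proves the
claim.

Summing~\eqref{eq:dominate} over the steps of the first $3N$ rounds gives
$\E\exp(M_s)\le\exp\lambda$. By Jensen's inequality,
$\E M_s^+\le\ln(1+\exp\lambda)\le2\lambda$. By~\eqref{eq:budget},
$\E M_s\ge-\E|W_N|-V_N$. Therefore
$$
\E|M_s|=2\,\E M_s^+-\E M_s\le\frac h4,\qquad
\text{where }h=4\big(4\lambda+\E|W_N|+V_N\big).
$$

Let $\psi(y)=\sqrt{y^2+h^2}$. This function is convex, it satisfies
$|\psi'|\le1$ and $h\le\psi(y)\le h+|y|$, and $\psi''\ge1/(12h)$ on
$[-2h,2h]$. Given the walk up to $\alpha_s$, the increment $M_{s+1}-M_s$
has mean $-\rho(\alpha_s)$. With probability $1/2$ we have $\xi_s=+1$, and
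then the increment is exactly $v_s$, where $|v_s|\le h$. Apply Taylor's
theorem on this event, and convexity on its complement. This gives
$$
\E\,\psi(M_{s+1})-\E\,\psi(M_s)\ge
-\rho_s+\frac1{48h}\,\E\big[v_s^2\,\mathbf 1_{|M_s|\le h}\big].
$$
Sum over $N\le s<2N$. The left sides add up to at most
$\E|M_{2N}|\le h/4$, and $\sum\rho_s\le V_N\le h/4$. Hence some $s$
satisfies $\E[v_s^2\,\mathbf 1_{|M_s|\le h}]\le24h^2/N$. For this $s$,
\eqref{eq:budget} and Markov's inequality give
$$
V_{3N}\le\E\,v_s\le\frac{5h}{\sqrt N}+V_N\Pr\big[|M_s|>h\big]
\le\frac{5h}{\sqrt N}+\frac{V_N}4 .
$$
Since $V_N=O(\lambda)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
First let $p=1$. Put $\lambda_k=\Lambda+\ln k$ and
$B_k=\lambda_k\min\{\lambda_k^{1/3},k^{1/4},g\}$. The sequence $B_k$ is
non-decreasing. By Lemma~\ref{lm:recursion} and Corollary~\ref{cor:depth},
$$
\sqrt{3N}\,V_{3N}\le\frac{\sqrt3}{4}\cdot\sqrt N\,V_N+O(B_{3N}),
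$$
and $V_1=O(B_1)$ by Lemma~\ref{lm:displacement}. Summing a geometric series
gives $V_k=O(B_k/\sqrt k)$ when $k$ is a power of $3$. By
Lemma~\ref{lm:basic}(b), the same bound holds for every $k$, and it also
bounds $\imb(\xt{k})$.

For finite $p$, the vectors $p\,\xt{k}$ are the iterates of the $L_1$
iteration on the matrix $(a_{ij}^p)$. Passing to this matrix multiplies both
$\ln w$ and the imbalance by $p$, so the case $p=1$ gives the stated bound.

For $p=\infty$, fix $A$ and $k$. The $L_p$ and $L_\infty$ norms on
$\mathbb{R}^n$ differ by a factor of at most $n^{1/p}$. By
Lemma~\ref{lm:basic}(c), as $p\to\infty$ the vector $\xt{k}$ and its
imbalance tend to their $L_\infty$ counterparts, and so does $\lambda$. The
bound $O(\lambda k^{-1/2}\min\{k^{1/4},g\})$ has an absolute constant, so it
passes to the limit.
\end{proof}

\begin{corollary}\label{cor:rounds}
Under the assumptions of Theorem~\ref{thm:strict}, let $0<\eps\le1$ and
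$\ell=\ln(2w/\eps)$. There is
$$
K=O\left(\frac{\ell^2}{\eps^2}\cdot
\min\left\{(p\ell)^{2/3},\ \frac{\ell^2}{\eps^2},\ g^2\right\}\right)
$$
such that $A(\xt{k})$ is strictly $\eps$-balanced for all $k\ge K$. For
$p=\infty$, one may also take $K=O(1+\eps^{-4}\ln^4w)$. The conclusion for
$k=K$ remains true if every step is computed with additive error at most
$\eps/(16nK)$, so $O(\log(n\ell/\eps))$ bits per coordinate of $\x$
suffice.
\end{corollary}

\begin{proof}
Let $K_0$ be the expression inside $O(\cdot)$, and let $k=tK_0$ with
$t\ge1$. Since $K_0\le(\ell/\eps)^4$, we have $\lambda=O(\ell\ln(2t))$.
Theorem~\ref{thm:strict} then gives
$\imb(\xt{k})=O(\eps\,t^{-1/4}\ln^{4/3}(2t))$. This is at most $\eps/4$ once
$t$ exceeds a constant. The additional bound for $p=\infty$ is immediate
from the theorem. By Lemma~\ref{lm:basic}(c), the errors add at most
$\eps/4$ to the imbalance, and $\eps/2\le\ln(1+\eps)$. Finally, the
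reductions in the preceding proof extend Lemma~\ref{lm:displacement} to
every $p$, so the coordinates have magnitude $O(\ell\sqrt K)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Directed cycles are the classical slow instances of the iteration;
see~\cite{schulman}. We choose the length and the weights of the cycle
according to $\eps$ and $w$, and then add light reverse arcs. The result
matches the case $g=2$ of Corollary~\ref{cor:rounds}.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$, $\Lambda\ge13(1+\ln(1/\eps))$, and
$K=\lfloor(\Lambda/(13\eps))^2\rfloor$. There is an irreducible matrix with
a symmetric zero pattern such that, for every $p\in[1,\infty]$, we have
$\ln w=\Theta(\Lambda)$ and none of $A(\xt{1}),\dots,A(\xt{K})$ is strictly
$\eps$-balanced.
\end{theorem}

\begin{proof}
Choose an even $n$ with $16\sqrt K\le n\le18\sqrt K$, and let
$\varphi=2\pi/n$. Begin with the directed cycle on $\mathbb{Z}_n$ in which
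arc $(t,t+1)$ has log-weight $\frac\Lambda2\sin(\varphi(t+\frac12))$. Number
the nodes so that each round visits the even positions first, and then the
odd positions.

In every $L_p$ norm, a step replaces the log-weights of the two arcs at its
node by their average. By induction, after $h$ half-rounds, both arcs at
each position $t$ just visited have log-weight
$$
\tfrac\Lambda2\cos(\varphi/2)\cos^{h-1}(\varphi)\sin(\varphi t).
$$
After $k\le K$ rounds, the imbalance at position $0$ is therefore at least
$$
\Lambda\cos^{2k}(\varphi)\sin\varphi
\ge\Lambda\,(1-K\varphi^2)\cdot\frac4n\ge\frac{\Lambda}{6\sqrt K}.
$$

Now add all the reverse arcs, each with weight $\theta\exp(-3\Lambda/2)$,
where $\theta=1/(648K^2)$. Since $\ln K=O(\Lambda)$, the new matrix has
$\ln w=\Theta(\Lambda)$. Along the execution described above, the forward
log-weights stay in $[-\Lambda/2,\Lambda/2]$, and the product of the weights
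of two opposite arcs is constant. So every reverse arc weighs at most
$\theta$ times any forward arc, and the reverse arcs increase each row or
column norm by a factor of at most $1+\theta$.

That execution is thus an execution on the new matrix with error at most
$\theta/2$ per step. By Lemma~\ref{lm:basic}(c), the exact execution on the
new matrix satisfies, for $1\le k\le K$,
$$
\imb(\xt{k})\ge\frac{\Lambda}{6\sqrt K}-\theta-2nK\theta
\ge\frac{\Lambda}{12\sqrt K}>\eps\ge\ln(1+\eps).
$$
\end{proof}

The proof of Theorem~\ref{thm:strict} used the alternation of the steps at
the two ends of each arc. At least in $L_\infty$, it is not enough that each
round visits each index once.

\begin{theorem}\label{thm:order}
Let $p=\infty$. For infinitely many $n$, there are an irreducible
$n\times n$ matrix with $w\le n^{O(1)}$ and a sequence of permutations with
the following property. If round $k$ follows the $k$-th permutation, then
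the imbalance is at least $2$ after each of the first $\Omega(\sqrt n)$
rounds.
\end{theorem}

\begin{proof}
Fix $H\ge1$. Take a path with a root $0$, followed by nodes $1,2,\dots$
that are divided, in order, into blocks $H,H-1,\dots,0$. Block $h$ has $2^h$
nodes. The arcs $(t-1,t)$ and $(t,t-1)$ have log-weights $u_t+y_t$ and
$u_t-y_t$. Here $u_1=0$, and $u_{t+1}=u_t-2^{1-h}$ for $t$ in block
$h\ge1$. We call $y_t\ge0$ the \emph{load} of $t$.

If $y_t+y_{t+1}\le u_t-u_{t+1}$, then the arcs between $t-1$ and $t$ attain
both maxima at $t$. A step at $t$ then transfers its whole load to $t+1$.
The imbalance at the last node is twice its load, and a step there discards
the load. A step at the root does nothing when $y_1=0$.

We run stages $h=H,H-1,\dots,1$. At the start of stage $h$, each node of
block $h$ has load $2^{-h}$, and all other loads are zero. Cut block $h$
into consecutive pairs. Each round of the stage sweeps from the far end of
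the path to the root, except that in each pair $(t,t+1)$ it visits $t$ just
before $t+1$.

In such a round, the total load of each pair passes to the first node after
the pair, and each load already in block $h-1$ advances by one node. Every
step at a loaded node $t$ has $y_t+y_{t+1}\le2^{1-h}$, and the transfer
condition holds at all steps. After $2^{h-1}$ rounds, each node of block
$h-1$ has load $2^{1-h}$, and the stage ends. After $2^H-1$ rounds in all,
the last node has load $1$. Later rounds simply sweep from the far end to
the root.

For each $k=1,\dots,2^H-1$, take a copy of the path in the state it has $k$
rounds before its last node receives load $1$. Identify the roots of all the
copies, and visit the root last in every round, so that it never moves.
After round $k$, the last node of copy $k$ has imbalance $2$. The matrix has
$n=\Theta(4^H)$ and $w\le\exp(2H+2)$.
\end{proof}

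\end{document}
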